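\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ig}{\mathcal{I}_{\mathrm{grad}}}
\newcommand{\Vg}{V_{\mathrm{grad}}}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\tot}{tot}

\title{The Degree Cost of Rational Coefficients in Sum of Squares
Decompositions over Gradient Ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magron, Safey El Din and Vu proved that a non-negative polynomial with rational
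coefficients is a sum of squares of rational polynomials modulo its gradient
ideal, provided this ideal is zero-dimensional and radical. This applies even to
real sums of squares which are not rational sums of squares. We ask how far the
degrees must rise when rational coefficients are required.

For $n\geq2$ variables and even degree $d\geq4$, the worst-case degree of the
squared polynomials is exactly $n(d-2)$. It is reached by polynomials which are
plain sums of squares over the reals. For $d\geq 6$, such polynomials may also
force multipliers of degree $d^{\Omega(n)}$.

The method applies to real certificates too. Outside Hilbert's cases, the bound
$n(d-2)$ of Hua and Qu on the order of the gradient relaxation is optimal up to
an additive constant, which is at most $3$ for $n\geq3$ and at most $4$ for $n=2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\K$ be $\Q$ or $\R$, and let $z=(z_1,\dots,z_n)$. A \emph{certificate over
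$\K$} for $f\in\K[z]$ is an identity
\begin{equation}\label{eq:cert}
f=\sum_k c_kq_k^2+\sum_{i=1}^n\phi_i\frac{\partial f}{\partial z_i},
\qquad c_k\in\K_{>0},\quad q_k,\phi_i\in\K[z].
\end{equation}
It writes $f$ as a sum of squares (SOS) modulo the gradient ideal $\Ig(f)$, and
it proves $f\geq0$ when $f$ attains its infimum. Call $f$ \emph{admissible} if it
is non-negative, attains its infimum, and $\Ig(f)$ is zero-dimensional and
radical. We study the two quantities
\[
\sq_\K(f)=\min\,\max_k\deg q_k,\qquad
\tot_\K(f)=\min\,\max_{k,i}\{\deg q_k,\deg\phi_i\},
\]
where the minima run over all certificates over $\K$. If $f$ has degree $d$ and
is an SOS in $\R[z]$, then $\sq_\R(f)\leq\tot_\R(f)\leq d/2$. Our question is how
large $\sq_\Q(f)$ and $\tot_\Q(f)$ can be for such an $f\in\Q[z]$.

\paragraph*{Prior works}
Real certificates go back to Parrilo \cite{Par} and to Nie, Demmel and Sturmfels
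\cite{NDS}. Magron, Safey El Din and Vu \cite[Theorem 3.1]{MSV} proved that every
admissible $f\in\Q[z]$ has a certificate over $\Q$. Their construction gives
$\deg q_k\leq d(d-1)^n/2$. They illustrate it on a quartic of Scheiderer
\cite{Sch} which is an SOS over $\R$ but not over $\Q$. That example is the
starting point of this paper. For later algorithmic work, see \cite{BKTZ}.

Better upper bounds are now known. When there are no critical points at infinity,
Hua and Qu \cite{HQ} obtain $\sq_\R(f)\leq n(d-2)$, and the results of Baldi,
Krick and Mourrain \cite[Theorem A]{BKM} give the same bound over $\Q$. These
results hold for general finite varieties and ignore the relation between $f$ and
its derivatives. For this reason Hua and Qu expected their bound to be suboptimal
for gradient ideals \cite[Section 5]{HQ}.

Lower bounds have mostly been studied on the hypercube. There the general bound
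$n$ is reached by some problems \cite{KLM}, but for quadratic forms the true order
is only $\lceil n/2\rceil$ \cite{Lau,FSP}. The closest result on the cost of
rationality concerns denominators: Scheiderer's ternary forms of degree $d$ need
a factor of degree exactly $d-2$ to become rational SOS \cite[Theorem 3.3]{Sch}.

\paragraph*{Contributions}
\begin{itemize}
\item For all $n\geq2$ and all even $d\geq4$, the maximum of $\sq_\Q$ over
admissible polynomials of degree $d$ is exactly $n(d-2)$, and it is reached by a
real SOS (Theorem \ref{thm:Q}). For these polynomials the first relaxation of
\cite{NDS} already contains a real certificate, while no relaxation of order less
than $n(d-2)$ contains a rational one.
\item Over $\R$, we find an open set of positive polynomials with
$\sq_\R\geq n(d-2)-3$ when $n\geq3$, and with $\sq_\R\geq n(d-2)-4$ when $n=2$ and
$d\geq6$ (Theorem \ref{thm:R}). So the bound of Hua and Qu can be lowered by an
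additive constant at most.
\item For even $d\geq6$, we construct admissible real SOS with
$\tot_\Q=d^{\Omega(n)}$ (Theorem \ref{thm:exp}). So under the hypotheses of
\cite{MSV}, no algorithm can avoid exponential degrees in \eqref{eq:cert}, even on
inputs with $\tot_\R\leq d/2$.
\end{itemize}
We use several known ideas. Obstructing SOS decompositions by Cayley--Bacharach
relations is Hilbert's method \cite{Rez}, and Blekherman \cite{Ble} turned these
relations into inequalities. The use of Galois conjugates of real zeros is due to
Scheiderer \cite{Sch}. Section \ref{sec:exp} also adapts \cite[Example 3.4]{NDS}
and the Masser--Philippon system \cite{Bro}. The main new step is a gluing
construction. It places a small obstruction in a cluster of critical points and
keeps all the other critical points real, which carries the obstruction to degree
$n(d-2)$.

\paragraph*{Structure of the paper}
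Section \ref{sec:pre} collects classical facts and the upper bound. Sections
\ref{sec:Q} and \ref{sec:R} treat the squares over $\Q$ and over $\R$, and Section
\ref{sec:exp} treats the multipliers. Two technical lemmas are proved in the
appendix.

\section{Preliminaries}\label{sec:pre}

We write $\Vg(f)\subset\C^n$ for the set of critical points of $f$ and $H_f$ for
its Hessian determinant. The ideal $\Ig(f)$ is zero-dimensional and radical
exactly when every critical point is nondegenerate, that is, $H_f\neq0$ there. A
\emph{singular zero} of $f$ is a critical point where $f$ vanishes. On complex
vectors, $v\cdot v'$ is the bilinear product and $|v|$ is the Hermitian norm.

A form is \emph{nonsingular} if its only complex critical point is $0$. We call
$f$ \emph{regular} if its leading form is nonsingular and all its critical points
are nondegenerate. A non-negative regular polynomial has a positive definite
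leading form, so it is admissible.

\begin{lemma}\label{lm:CB}
Let $g_1,\dots,g_n\in\R[z]$ have leading forms with no common zero in
$\C^n\setminus\{0\}$. Assume that their Jacobian determinant $J$ has no zero on
their complex zero set $V$. Put $s=\sum_i(\deg g_i-1)$.
\begin{itemize}
\item[\rm a)] One has $\sharp V=\prod_i\deg g_i$. Every $g\in\R[z]$ vanishing on
$V$ equals $\sum_i\phi_ig_i$ with $\phi_i\in\R[z]$ and $\deg\phi_ig_i\leq\deg g$.
\item[\rm b)] Let $0\leq j<s$. A function $v:V\to\C$ is the restriction of a
polynomial of degree at most $s-1-j$ if and only if
\[
\sum_{p\in V}\frac{p^\alpha v(p)}{J(p)}=0\qquad\text{for all }|\alpha|\leq j.
\]
\end{itemize}
\end{lemma}

These facts are classical; see \cite[Chapter 5]{GH} and \cite{EGH}. The ``only if''
part of b) is the Euler--Jacobi formula. The converse follows by counting
dimensions, since the values of the Hilbert function of $V$ at $j$ and $s-1-j$ add
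up to $\sharp V$. By a), for regular $f$ the number $\max\{\sq_\K(f),d/2\}$ is the
least order at which the relaxation of \cite{NDS} contains a certificate over $\K$.

The upper bound of \cite{HQ,BKM} needs no hypothesis at infinity. This is a
standard interpolation argument; compare \cite{CP}.

\begin{proposition}\label{prop:upper}
If $f\in\K[z]$ is admissible of degree $d$, then $\sq_\K(f)\leq n(d-2)$.
\end{proposition}

\begin{proof}
For $p\in\Vg(f)$, write $\nabla f(z)=M(z)(z-p)$, where the entries of the matrix
$M$ have degree at most $d-2$. Then $\det M$ equals $H_f(p)\neq0$ at $p$ and
vanishes at the other critical points. Hence the polynomials of degree at most
$n(d-2)$ span the quotient by $\Ig(f)$ over $\C$, and therefore over $\K$. Take a
certificate from \cite{Par} or \cite{MSV}, and replace each $q_k$ by a congruent
polynomial of degree at most $n(d-2)$.
\end{proof}

The next lemma is Scheiderer's observation \cite{Sch}, applied to \eqref{eq:cert}.

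\begin{lemma}\label{lm:galois}
Let $p$ be a real singular zero of $f\in\Q[z]$ with algebraic coordinates. In any
certificate over $\Q$, every $q_k$ vanishes at all Galois conjugates of $p$.
\end{lemma}

\begin{proof}
At $p$, identity \eqref{eq:cert} reads $\sum_kc_kq_k(p)^2=0$. So $q_k(p)=0$, and
$q_k$ has rational coefficients.
\end{proof}

The polynomial $\pi(t)=t^4-t+1$ has no real root, discriminant $229$ and Galois
group $\mathfrak S_4$. Let $\alpha_1,\dots,\alpha_4$ be its roots, with
$\alpha_2=\bar\alpha_1$. Scheiderer's quartic is
\begin{equation}\label{eq:S}
S=\prod_{i=1}^4(x_1+\alpha_ix_2+\alpha_i^2x_3)\in\Q[x_1,x_2,x_3].
\end{equation}
Grouping conjugate factors shows that it is an SOS over $\R$.

\section{Degree of the squares over the rationals}\label{sec:Q}

\subsection{The optimal degree}

\begin{theorem}\label{thm:Q}
Let $n\geq2$ and let $d\geq4$ be even. There is a regular $f\in\Q[z]$ of degree
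$d$ which is an SOS in $\R[z]$ and satisfies
\[
\sq_\Q(f)=n(d-2).
\]
\end{theorem}

The proof is given in Section \ref{sec:proofQ}. In the smallest case, the example
of \cite{MSV} is already extremal.

\begin{example}\label{ex:S}
Let $f_S=S(x_1,x_2,-1)=\prod_i\ell_i$, with $\ell_i=x_1+\alpha_ix_2-\alpha_i^2$. Its
nine critical points are the six intersections of the lines $\ell_i=0$ and the
three points $(-t^2,-t)$ with $4t^3=1$. At the last three,
\[
\frac1{\ell_i}=\frac{4(t-\alpha_i)}{\pi'(\alpha_i)},\qquad
\frac1{f_S}=\frac{256}{229}\Big(1-\frac{3t}4\Big).
\]
Suppose that a certificate over $\Q$ has $\deg q_k\leq3$. By Lemma \ref{lm:galois},
each $q_k$ vanishes at the six intersections, so it is a combination of the cubics
$f_S/\ell_i$. Hence $q_k/f_S=\beta_k+\beta_k't$ at the three other points, and
$\beta_k,\beta'_k$ are real by conjugation. The equality
$\frac{256}{229}(1-\frac{3t}4)=\sum_kc_k(\beta_k+\beta'_kt)^2$ then holds for three
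values of $t$, hence for all $t$. This is absurd, so $\sq_\Q(f_S)=4$.
\end{example}

\subsection{Gluing a cluster of critical points}

Fix $(r,e)\in\{(2,4),(3,4),(2,6)\}$, an integer $n\geq r$ and an even integer
$d\geq e$. If $e=6$, assume $n=2$. Write $z=(x,y)$ with $x=(x_1,\dots,x_r)$, so the
variables $y$ occur only when $e=4$. Give weight $1$ to each $x_i$ and weight $2$
to each $y_j$.

A \emph{host} is a polynomial $G\in\R[z]$ of degree $d$ with these properties:
\begin{itemize}
\item[(H1)] its leading form is nonsingular, and $G\geq c\,(|x|^e+|y|^2+|z|^d)$ on
$\R^n$ for some $c>0$;
\item[(H2)] $G=G_e(x)+|y|^2+(\text{terms of weight}>e)$, where $G_e$ is a
nonsingular form of degree $e$;
\item[(H3)] it has $(d-1)^n-(e-1)^r$ nondegenerate critical points in
$\R^n\setminus\{0\}$.
\end{itemize}
A host remains a host when a sufficiently small form of degree $e$ in $x$ is added
to it. The following lemma is proved in Appendix \ref{app:host}.

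\begin{lemma}\label{lm:host}
For every sufficiently small rational $\eta>0$, there is a host $G\in\Q[z]$ with
\[
G_4=\sum_{i=1}^rx_i^4-\eta|x|^4\ \text{ if }e=4,\qquad
G_6=x_1^6+x_2^6+\eta^2x_1^2x_2^2|x|^2\ \text{ if }e=6.
\]
If $e=4$, then moreover $G-G(x,0)\in\langle y\rangle^2$ and
$G=\mathbf m^T\Gamma\mathbf m$ with $\Gamma$ positive definite, where $\mathbf m$
lists the monomials of degree at most $d/2$ and weight at least $2$.
\end{lemma}

For $\eps>0$, put $\delta_\eps(x,y)=(\eps x,\eps^2y)$. Let $T_\eps$ be the linear map
which multiplies each monomial of weight $w$ by $\eps^{\max(0,e-w)}$. Let $G$ be a
host, let $F\in\R[x]$ be regular with leading form $G_e$, and put $h=G-G_e+F$. A
\emph{gluing of $F$ into $G$} is a family
\[
f_\eps=T_\eps h_\eps,\qquad h_\eps\in\R[z],\quad \deg h_\eps\leq d,\quad h_\eps\to h,
\]
where $\eps\to0^+$, possibly along a sequence. Coefficientwise, one then has
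\begin{equation}\label{eq:limits}
f_\eps\to G,\qquad \tilde f_\eps:=\eps^{-e}f_\eps\circ\delta_\eps\to F+|y|^2.
\end{equation}
For each $P\in\Vg(F)$ and small $\eps$, the polynomial $\tilde f_\eps$ has a unique
critical point $P_\eps$ near $(P,0)$. It tends to $(P,0)$, the map $P\mapsto P_\eps$
commutes with complex conjugation, and
$H_{\tilde f_\eps}(P_\eps)\to2^{n-r}H_F(P)$.

\begin{lemma}\label{lm:cluster}
Let $f_\eps$ be a gluing of $F$ into $G$. Then $f_\eps$ is regular for small $\eps$.
Let $0\leq j<r(e-2)-e/2$. Suppose that $f_\eps\equiv q_\eps\cdot q_\eps$ modulo
$\Ig(f_\eps)$, where $q_\eps$ is a vector of real polynomials of degree at most
$n(d-2)-1-j$. Then the vectors $v_\eps(P)=\eps^{-e/2}q_\eps(\delta_\eps P_\eps)$
satisfy
\begin{equation}\label{eq:cluster}
v_\eps(P)\cdot v_\eps(P)\to F(P),\qquad
\Big|\sum_{P\in\Vg(F)}
\frac{x^\alpha(P_\eps)\,v_\eps(P)}{H_{\tilde f_\eps}(P_\eps)}\Big|=O(\eps)
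\quad\text{for }|\alpha|\leq j.
\end{equation}
\end{lemma}

\begin{proof}
The $(e-1)^r$ points $\delta_\eps P_\eps$ are nondegenerate critical points of
$f_\eps$ which tend to $0$. By (H3) and \eqref{eq:limits}, there are
$(d-1)^n-(e-1)^r$ further ones. These are real and tend to nondegenerate critical
points of $G$. The leading form of $f_\eps$ is nonsingular, so by B\'ezout's theorem
there are no others, and $f_\eps$ is regular.

At every critical point, $q_\eps\cdot q_\eps=f_\eps$. This gives the first assertion
of \eqref{eq:cluster}. By Lemma \ref{lm:CB},
\[
\sum_{p\in\Vg(f_\eps)}\frac{x^\alpha(p)\,q_\eps(p)}{H_{f_\eps}(p)}=0.
\]
A point $p$ outside the cluster is real, so $|q_\eps(p)|=\sqrt{f_\eps(p)}$. Its term
is therefore bounded, whatever the coefficients of $q_\eps$. In the cluster,
$H_{f_\eps}(\delta_\eps P_\eps)=\eps^{r(e-2)}H_{\tilde f_\eps}(P_\eps)$. Hence the sum
in \eqref{eq:cluster} is $O(\eps^{r(e-2)-e/2-|\alpha|})$, and this exponent is at
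least $1$.
\end{proof}

\subsection{A quartic which violates the triangle inequality}

For the rest of Section \ref{sec:Q}, let $(r,e)=(2,4)$ and fix a host $G$ from
Lemma \ref{lm:host} with $\eta<1/2$.

\begin{lemma}\label{lm:model}
There is a regular quartic $N=\ell_1\bar\ell_1\ell_2\bar\ell_2$ with leading form
$G_4$, where $\ell_1,\ell_2\in\C[x]$ have degree one, whose critical points are:
\begin{itemize}
\item[\rm a)] the six intersections of the four lines, called \emph{nodes}, of which
exactly two are real;
\item[\rm b)] three real points $P^0,P^+,P^-$ such that
\begin{equation}\label{eq:triangle}
\frac{\sqrt{N(P^0)}}{|H_N(P^0)|}>
\frac{\sqrt{N(P^+)}}{|H_N(P^+)|}+\frac{\sqrt{N(P^-)}}{|H_N(P^-)|}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Put $\mu=\sqrt{2/(1-\eta)}\in(\sqrt2,2)$ and $\kappa=(2-\mu)/(2+\mu)$. In coordinates
$u_1,u_2$ which are suitable real multiples of $x_1\pm x_2$,
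\[
G_4=(1-\eta)(|x|^2+\mu x_1x_2)(|x|^2-\mu x_1x_2)
=(u_1^2+\kappa u_2^2)(\kappa u_1^2+u_2^2).
\]
Let $N=N_1N_2$, where
\[
N_1=u_1^2+\kappa(u_2-1)^2=\ell_1\bar\ell_1,\qquad
N_2=\kappa(u_1-1)^2+u_2^2=\ell_2\bar\ell_2.
\]
No two of the four lines are parallel. The only real point of $\ell_1=0$ is $(0,1)$,
and that of $\ell_2=0$ is $(1,0)$. Any three of the lines include a conjugate pair,
so they are not concurrent. This gives the six nodes.

For $t>0$, the quadratic $tN_1+N_2$ is minimal at
$P(t)=\big(\frac{\kappa}{t+\kappa},\frac{t\kappa}{1+t\kappa}\big)$. With
$\omega=\sqrt t+1/\sqrt t$, one computes
\[
\psi(t):=\frac{(tN_1+N_2)(P(t))}{2\sqrt t}
=\frac{\kappa(1+\kappa)\,\omega}{2(\kappa\omega^2+(1-\kappa)^2)},\qquad
\psi'(t)=\frac{(tN_1-N_2)(P(t))}{4t^{3/2}}.
\]
If $\psi'(t)=0$, then at $P(t)$ we have $N_2=tN_1$, hence
$\nabla N=N_1\nabla(tN_1+N_2)=0$ and $N=\psi(t)^2>0$. Now
$(1-\kappa)^2/\kappa=4\mu^2/(4-\mu^2)>4$. So $\psi'$ vanishes at $t=1$ and at the two
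solutions $t_\pm$ of $\omega=(1-\kappa)/\sqrt\kappa$, where $\psi$ is maximal and
$\psi(t_\pm)>\psi(1)$. Put $P^0=P(1)$ and $P^\pm=P(t_\pm)$. We have found nine
distinct critical points, so $N$ is regular.

Exchanging $u_1$ and $u_2$ preserves $N$ and swaps $P^+$ and $P^-$. So $N$ and $H_N$
take the same values at these two points. Lemma \ref{lm:CB}, applied to the cubic
$4N-x\cdot\nabla N$, gives
\[
\frac{N(P^0)}{|H_N(P^0)|}=\frac{2N(P^+)}{|H_N(P^+)|}.
\]
Dividing by $\sqrt{N(P^0)}<\sqrt{N(P^+)}$ yields \eqref{eq:triangle}.
\end{proof}

The quartic $N$ is an SOS over $\R$. This survives gluing as long as the two real
zeros are kept; the proof is in Appendix \ref{app:sos}.

\begin{lemma}\label{lm:sos}
Let $f_\eps$ be a gluing of $N$ into $G$ such that $\tilde f_\eps(P_\eps)=0$ for both
real nodes $P$. Then $f_\eps$ is an SOS in $\R[z]$ for small $\eps$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:Q}}\label{sec:proofQ}

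Put $\varphi(x)=G(x,0)$. For a node $P$, let $B_P$ be the product of the two linear
factors of $N$ which do not vanish at $P$. This quadric vanishes at the five other
nodes.

\medskip\noindent{\sc Step 1: keeping the six nodes.}
For $\Lambda\in\C[x]$ of degree at most $2$, consider
\[
N+\Lambda+\eps^{-4}(\varphi-G_4)(\eps x).
\]
This depends polynomially on $(\eps,\Lambda)$ and equals $N$ at $(0,0)$. Its six
critical values near the nodes are analytic in $(\eps,\Lambda)$. Their differential
with respect to $\Lambda$ at $(0,0)$ is evaluation at the nodes, which is bijective
because of the quadrics $B_P$. By the implicit function theorem, there is a unique
small $\Lambda_\eps=O(\eps)$ for which all six values vanish. By uniqueness it is
real. Thus
\[
\varphi_\eps=\varphi-G_4+\eps^4(N+\Lambda_\eps)(x/\eps)\in\R[x]
\]
has a set $Z_\eps$ of six singular zeros of the form $\eps(P+o(1))$, one for each node
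$P$. It consists of two real points and two conjugate pairs.

\medskip\noindent{\sc Step 2: making them a Galois orbit.}
Fix a small $\eps$. We claim that some $\varphi'_\eps\in\Q[x]$ of degree at most $d$,
arbitrarily close to $\varphi_\eps$, has six singular zeros which are arbitrarily
close to the points of $Z_\eps$ and form one Galois orbit.

{\sc Case 1: $d=4$.} Here $\varphi=G_4$ and $\Lambda_\eps=0$, so
$\varphi_\eps=\ell\bar\ell\ell'\bar\ell'$ with $\ell,\ell'$ of degree one. The field
$K=\Q[t]/(\pi)$ is dense in $K\otimes\R=\C^2$. Choose a polynomial of degree one
over $K$ whose images under two non-conjugate embeddings are close to $\ell$ and
$\ell'$, and let $\varphi'_\eps$ be its norm. The group $\mathfrak S_4$ permutes the
six pairs of its linear factors transitively.

{\sc Case 2: $d\geq6$.} Having singular zeros at six given points imposes $18$ linear
conditions on polynomials of degree at most $d$. At the nodes of $N$ these conditions
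are independent, as one sees on the products of the $B_P^2$ with affine functions. By
continuity and scaling, they are independent at $Z_\eps$. So their solution space
varies continuously with the six points near $Z_\eps$. The field $K=\Q(2^{1/6})$ is
dense in $K\otimes\R=\R^2\times\C^2$. Hence some point of $K^2$ has its six conjugates
as close to $Z_\eps$ as we wish. For these conjugates the solution space is defined
over $\Q$, so it contains rational polynomials close to $\varphi_\eps$. This proves the
claim.

\medskip\noindent{\sc Step 3: conclusion.}
Take all approximations within $\eps^5$ and put
$f_\eps=\varphi'_\eps+G-\varphi\in\Q[z]$. Then $T_\eps^{-1}f_\eps=h+O(\eps)$, so
$f_\eps$ is a gluing of $N$ into $G$. Since $G-\varphi\in\langle y\rangle^2$, the six
points of Step 2, with $y=0$, are singular zeros of $f_\eps$. They must be the points
$\delta_\eps P_\eps$ attached to the nodes, and two of them are real. By Lemmas
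\ref{lm:cluster} and \ref{lm:sos}, $f_\eps$ is regular and is an SOS in $\R[z]$ for
small $\eps$.

Suppose that $\sq_\Q(f_\eps)<n(d-2)$ along a sequence $\eps\to0$. Apply Lemma
\ref{lm:cluster} with $j=0$ and $q_\eps=(\sqrt{c_k}\,q_k)_k$. By Lemma
\ref{lm:galois}, $v_\eps(P)=0$ for all six nodes. The three remaining vectors
$v_\eps(P)$ are real, so their lengths tend to $\sqrt{N(P)}$. The triangle inequality
in \eqref{eq:cluster} now contradicts \eqref{eq:triangle}. Hence
$\sq_\Q(f_\eps)\geq n(d-2)$ for small $\eps$, and Proposition \ref{prop:upper} gives
equality.\qed

\section{Degree of the squares over the reals}\label{sec:R}

If $n=1$, $d=2$ or $(n,d)=(2,4)$, every non-negative polynomial is an SOS by
Hilbert's theorem, so $\sq_\R\leq d/2$. In all other cases, Proposition
\ref{prop:upper} is nearly optimal over $\R$.

\begin{theorem}\label{thm:R}
Let $d$ be even. Put $j=3$ if $n\geq3$ and $d\geq4$, and put $j=4$ if $n=2$ and
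$d\geq6$. In the space of real polynomials of degree at most $d$, there is a nonempty
open set of strictly positive regular polynomials $f$ with
\[
\sq_\R(f)\geq n(d-2)-j.
\]
In particular, their gradient relaxations of order less than $n(d-2)-j$ are not exact.
\end{theorem}

\begin{proof}
Take $(r,e)=(3,4)$ if $n\geq3$, and $(r,e)=(2,6)$ if $n=2$. In both cases
$j=r(e-2)-e/2-1$. Let $G$ be a host from Lemma \ref{lm:host}.

\medskip\noindent{\sc Step 1: the polynomial to be glued.}
We use Hilbert's construction, in the form given by Robinson; see \cite{Rez}. If
$e=4$, let $\theta$ be the small solution of $2\theta-3\theta^2=\eta$ and put
\[
g_i=x_i^2-\theta|x|^2-1+3\theta,\qquad
R=(1+x_1)(1+x_2)(1+x_3)(x_1+x_2+x_3-1).
\]
If $e=6$, let $\theta$ be the small solution of $2\theta+\theta^2=\eta^2$ and put
\[
k_1=x_1^2+\theta x_2^2-1,\quad k_2=x_2^2+\theta x_1^2-1,\quad
g_i=x_ik_i,\quad R=k_1k_2(1-|x|^2).
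\]
In both cases $\sum_ig_i^2$ has leading form $G_e$. The zero set $V$ of the $g_i$
consists of eight, respectively nine, simple real points. The polynomial $R$ is
positive at one point $p^*\in V$, namely $(1,1,1)$, respectively $(0,0)$. It has
singular zeros at all the others. Hence $R\geq-C\sum_ig_i^2$ on $\R^r$ for some $C$.
For small $\tau>0$, the polynomial $F_0=\sum_ig_i^2+\tau R$ is therefore non-negative,
with nondegenerate singular zeros on $V\setminus\{p^*\}$. After adding the leading form
of $\tau R$ to $G$, we still have a host, and $F_0$ has leading form $G_e$.

Consider the following property of a polynomial $F\in\R[x]$ of degree $e$.
\begin{itemize}
\item[$(*)$] If $\lambda F=\sigma+\xi\cdot\nabla F$, with $\lambda\geq0$, $\sigma$ an SOS
of degree at most $e$, and $\xi$ a real affine vector field, then
$(\lambda,\sigma,\xi)=0$.
\end{itemize}
We check it for $F_0$. At $p\in V\setminus\{p^*\}$ we get $\sigma(p)=0$, hence
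$\nabla\sigma(p)=0$. Differentiating the identity at $p$ then gives $\xi(p)=0$. These
points affinely span $\R^r$, so $\xi=0$. The polynomials squared in $\sigma$ have degree
at most $e/2$ and vanish on $V\setminus\{p^*\}$. By Lemma \ref{lm:CB} they vanish at
$p^*$ too. As $F_0(p^*)>0$, we get $\lambda=0$ and $\sigma=0$.

Property $(*)$ is open in $F$, because the triples $(\lambda,\sigma,\xi)$ of norm one
form a compact set. Add to $F_0$ a small positive constant, and then a much smaller
generic linear form. By Sard's theorem, we obtain a strictly positive regular $F$ which
has leading form $G_e$ and satisfies $(*)$.

\medskip\noindent{\sc Step 2: positivity.}
We show that, for small $\eps$, the open set $\{T_\eps g:\|g-h\|<\eps\}$ has the
required properties. It suffices to prove them, for small $\eps$, along an arbitrary
gluing $f_\eps$ of $F$ into $G$. Regularity follows from Lemma \ref{lm:cluster}. Write
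\[
f_\eps=\big(\eps^eF(x/\eps)+|y|^2\big)+\big(G-G_e-|y|^2\big)+T_\eps(h_\eps-h),
\]
and put $\rho=\eps^e+|x|^e+|y|^2$. The first summand is at least $c\rho$ for some
$c>0$. On a fixed small neighbourhood of $0$, the second is at most $c\rho/2$ in
absolute value, and the third is $o(1)\rho$. Outside this neighbourhood,
$G\geq c'(1+|z|^d)$ with $c'>0$, and $f_\eps\to G$. So $f_\eps>0$ on $\R^n$.

\medskip\noindent{\sc Step 3: the degree bound.}
Suppose that $\sq_\R(f_\eps)\leq n(d-2)-1-j$ along a sequence $\eps\to0$. By
diagonalizing Gram matrices, we may assume that the number of squares is fixed. Take
$v_\eps$ from Lemma \ref{lm:cluster} and put
$\mu_\eps=\max\{1,\max_P|v_\eps(P)|\}$. Along a subsequence, $v_\eps/\mu_\eps\to v$
and $\mu_\eps^{-2}\to\lambda$, with $(\lambda,v)\neq0$. By \eqref{eq:cluster},
\[
v(P)\cdot v(P)=\lambda F(P),\qquad
\sum_{P\in\Vg(F)}\frac{P^\alpha v(P)}{H_F(P)}=0\quad\text{for }|\alpha|\leq j.
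\]
By Lemma \ref{lm:CB}~b), the components of $v$ are restrictions of polynomials of degree
at most $r(e-2)-1-j=e/2$. These can be taken real, since $v(\bar P)=\overline{v(P)}$.
Let $\sigma$ be the sum of their squares. Then $\lambda F-\sigma$ vanishes on $\Vg(F)$,
so it equals $\xi\cdot\nabla F$ with $\xi$ affine, by Lemma \ref{lm:CB}~a). Property
$(*)$ gives $\lambda=0$ and $\sigma=0$, hence $v=0$. This is a contradiction.

Finally, a certificate for $f-\gamma$ with $\gamma>0$ gives one for $f$. So the
relaxations of order less than $n(d-2)-j$ have value at most $0$, whereas $\min f>0$.
\end{proof}

\section{Degree of the multipliers}\label{sec:exp}

For regular $f$, Lemma \ref{lm:CB} bounds the degrees of the $\phi_i$ in terms of those
of the $q_k$. For admissible $f$ in general, the gap between $\R$ and $\Q$ is
exponential.

\begin{theorem}\label{thm:exp}
Let $n\geq5$ and $d=2a+2$ with $a\geq2$. There is an admissible $f\in\Q[z]$ of degree
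$d$ which is an SOS in $\R[z]$ and satisfies
\[
\tot_\Q(f)\geq\frac{(a-1)a^{n-4}-2}{15}.
\]
\end{theorem}

We need two facts about the quartic $S$ of \eqref{eq:S}. The point
$p=(\alpha_1\alpha_2,-\alpha_1-\alpha_2,1)$ is a real singular zero of $S$.

\begin{lemma}\label{lm:S}
{\rm a)} No nonzero rational form of degree at most $2$ vanishes at $p$.

{\rm b)} A linear vector field $\xi$ with $\xi\cdot\nabla S=0$ is zero.
\end{lemma}

\begin{proof}
Any three of the linear factors $l_i$ of $S$ are independent. A rational form vanishing
at $p$ vanishes at all six intersections of the projective lines $l_i=0$. Each line
contains three of them. If the degree is at most $2$, the form vanishes on all four
lines, so it is zero. For b), $\xi\cdot\nabla S=0$ forces $l_i(\xi)=\lambda_il_i$, with
constants $\lambda_i$ of sum zero. The linear relation among the $l_i$ is unique up to
scaling and has no zero coefficient. So the $\lambda_i$ are equal, and $\xi=0$.
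\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Write $z=(x_1,x_2,x_3,y_1,\dots,y_m)$ with $m=n-3$. Put $f_0=S+x_3^6$ and
\[
g_1=y_1^a,\qquad g_i=y_{i-1}-y_i^a\quad(1<i<m),\qquad g_m=1-y_{m-1}y_m^{a-1}.
\]
We take $f=f_0+\sum_{i=1}^mg_i^2Q_i$, where the $Q_i$ are generic positive definite
quadratic forms in $\Q[z]$. Then $f$ has degree $d$, is an SOS over $\R$, and attains its
minimum $0$ at the origin.

\medskip\noindent{\sc Step 1: $f$ is admissible.}
At the origin, $f$ has the Hessian of $Q_m$, which is nondegenerate. Fix
$z\in\C^n\setminus\{0\}$. Let $i$ be the least index below $m$ with $y_i\neq0$, and let
$i=m$ if there is none. Then $g_i$ and $g_i+z\cdot\nabla g_i$ are both nonzero at $z$.
For each $v\in\C^n$ there is a quadratic form $Q$ with $\nabla Q(z)=v$. By Euler's
identity,
\[
\nabla(g_i^2Q)(z)=g_i\,\big(g_iv+(z\cdot v)\nabla g_i\big).
\]
This linear function of $v$ has determinant $g_i^{2n-1}(g_i+z\cdot\nabla g_i)\neq0$. So
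the map $(z,Q_1,\dots,Q_m)\mapsto\nabla f(z)$ is a submersion wherever $z\neq0$. By
generic smoothness, all nonzero critical points of $f$ are nondegenerate when
$(Q_1,\dots,Q_m)$ lies in some nonempty Zariski open set. This set contains tuples of
positive definite rational forms.

\medskip\noindent{\sc Step 2: restriction to a curve.}
Put $D=(a-1)a^{m-1}$. Suppose that a certificate over $\Q$ has all $q_k$ and $\phi_i$ of
degree at most $\Delta$, where $15\Delta<D-2$. Substitute
\[
y_m=t^{-1},\qquad y_i=t^{(a-1)a^{m-1-i}}\quad(i<m).
\]
Then $g_1=t^D$ and $g_2=\dots=g_m=0$. Let $\nu$ denote the least exponent of $t$ in an
element of $\R[t^{\pm1}][x]$, with $\nu(0)=\infty$. After the substitution, the $q_k$ and
$\phi_i$ have $\nu\geq-\Delta$, while $f-f_0$ and its $n$ partial derivatives have
$\nu\geq D-2$. With $\xi=(\phi_1,\phi_2,\phi_3)$, we get an identity in
$\Q[t^{\pm1}][x]$,
\begin{equation}\label{eq:approx}
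f_0=\sum_kc_kq_k^2+\xi\cdot\nabla f_0+E,\qquad \nu(E)\geq D-2-\Delta>14\Delta.
\end{equation}
On the line $x=sp$, both $S$ and $\nabla S$ vanish. There \eqref{eq:approx} becomes
\begin{equation}\label{eq:line}
\sum_kc_kq_k(sp)^2=s^6-6s^5\phi_3(sp)-E(sp).
\end{equation}

\noindent{\sc Step 3: comparing coefficients.}
Let $q_{k,j}$ be the part of $q_k$ of degree $j$ in $x$, and put
$\nu_j=\min_k\nu(q_{k,j})$. Apply Lemma \ref{lm:S}~a) to the coefficient of each power of
$t$. Since lowest terms do not cancel in a sum of real squares, we get
\[
\nu\Big(\sum_kc_kq_{k,j}(p)^2\Big)=2\nu_j\qquad\text{for }j=0,1,2.
\]
The coefficients of $1$, $s^2$ and $s^4$ in \eqref{eq:line} now give
\[
2\nu_0\geq\nu(E),\qquad 2\nu_1\geq\min\{\nu(E),\nu_0-\Delta\},\qquad
2\nu_2\geq\min\{\nu(E),\nu_0-\Delta,\nu_1-\Delta\}.
\]
Hence $\nu_0>7\Delta$, $\nu_1>3\Delta$ and $\nu_2>\Delta$. So every product
$q_{k,j}q_{k,j'}$ with $j\leq2$ has $\nu>0$.

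Let $\xi_1$ be the part of $\xi$ which is linear in $x$. The terms of degree $4$ in
\eqref{eq:approx} show that $S-\xi_1\cdot\nabla S=(x/4-\xi_1)\cdot\nabla S$ has $\nu>0$.
By Lemma \ref{lm:S}~b), $\xi_1=x/4+O(t)$. The coefficient of $s^6$ in \eqref{eq:line}
then reads
\[
\sum_kc_kq_{k,3}(p)^2=1-\tfrac64+O(t).
\]
The right-hand side is negative for small $t>0$, a contradiction.
\end{proof}

\begin{remark}
In any certificate, $2\deg q_k\leq\max\{d,\,d-1+\max_i\deg\phi_i\}$. So as soon as the
bound of Theorem \ref{thm:exp} exceeds $d$, it is a lower bound on the degree of some
multiplier. In the other direction, Proposition \ref{prop:upper} and the membership bound
for complete intersections \cite{DFGS} give $\tot_\Q(f)\leq d^{O(n)}$ for all admissible
$f\in\Q[z]$. For $d\geq6$, the worst case is therefore $d^{\Theta(n)}$.
\end{remark}

\section*{Conclusions and perspectives}

A real certificate of the lowest order does not improve the worst-case degree of rational
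certificates. The squared polynomials may need the largest possible degree $n(d-2)$, and
the multipliers may need exponential degree. Three points remain open. Over $\R$, we
determine the worst case only up to an additive constant. Theorem \ref{thm:exp} does not
cover quartics. Finally, the polynomials of Theorems \ref{thm:Q} and \ref{thm:R} come from
limit arguments, and we have not bounded their bitsize.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lm:host}}\label{app:host}

For $k\in\{2,e\}$ and a small rational $\gamma>0$, put
\[
A_k(t)=\frac{t^k}{1+\gamma}\Big(\gamma+\prod_{i=1}^{(d-k)/2}(1-t/i)^2\Big).
\]
Then $A_k/t^k$ is positive on $\R$, has degree $d-k$, and equals $1$ at $0$. The derivative
$A_k'$ has $d-k$ simple positive roots. Indeed, this holds for $\gamma=0$ by Rolle's
theorem, and it persists for small $\gamma$. Replacing $A_k(t)$ by
$\lambda^kA_k(t/\lambda)$ with $\lambda$ a large integer, we may assume that these roots
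are at least $2$. Let $G^0=\sum_iA_e(x_i)+\sum_jA_2(y_j)$ and
\[
G=\begin{cases}
G^0-\eta|x|^2|z|^2&\text{if }e=4,\\
G^0+\eta^2x_1^2x_2^2|x|^2&\text{if }e=d=6,\\
G^0+\eta^2x_1^2x_2^2|x|^2-\eta x_1^4x_2^4&\text{if }e=6<d.
\end{cases}
\]
The polynomial $G^0$ satisfies (H1). The difference $G-G^0$ has degree at most $d$ and is
$O(\eta)(|x|^e+|y|^2+|z|^d)$. So for small $\eta$, $G$ satisfies (H1), and it satisfies
(H2) with the stated $G_e$.

For (H3), there is nothing to prove if $e=d=6$. Otherwise, let $p\neq0$ be a critical point
of $G^0$. It is real, and its multiplicity is $(e-1)^{\sharp I}$, where
$I=\{i\leq r:p_i=0\}$. In the system $\nabla G=0$, for each $i\in I$, put
$x_i=\sqrt\eta\,X_i$ and divide the $i$-th equation by $\eta^{(e-1)/2}$. The new system is
polynomial in $\sqrt\eta$. At $\eta=0$, an equation of index $i\notin I$ reads
$A_k'(z_i)=0$, and $p_i$ is a simple root of it. After substituting these roots, an equation
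of index $i\in I$ reads
\[
4X_i^3-2cX_i=0\quad\text{if }e=4,\qquad
2X_i(3X_i^4-2cX_i^2+c)=0\quad\text{if }e=6.
\]
Here $c=|p|^2+p_1^2+\dots+p_r^2>0$ in the first case, and $c=|p|^4\geq16$ in the second.
Each of these equations has $e-1$ simple real roots. By the implicit function theorem, $G$
has $(e-1)^{\sharp I}$ real nondegenerate critical points near $p$. The multiplicities of
all $p\neq0$ add up to $(d-1)^n-(e-1)^r$, which proves (H3).

Now let $e=4$. Clearly $G-G(x,0)\in\langle y\rangle^2$. Non-negative univariate polynomials
are SOS, so for small $\beta>0$ the polynomial
\[
G^0-\beta\Big(|y|^2+\sum_{k=2}^{d/2}\sum_{i=1}^nz_i^{2k}\Big)
\]
is an SOS. By Hurwitz \cite{Hur}, $\sum_i\frac{\alpha_i}kz_i^{2k}-z^{2\alpha}$ is an SOS for
every multi-index $\alpha$ with $|\alpha|=k$. Hence $G^0-\beta'\mathbf m^T\mathbf m$ is an
SOS for some $\beta'>0$. Its monomials have degree at most $d$ and weight at least $4$, so
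the squared polynomials lie in the span of $\mathbf m$. Thus $G^0$ has a positive definite
Gram matrix with respect to $\mathbf m$. So does $G$ for small $\eta$, because $|x|^2|z|^2$
is a quadratic form in $\mathbf m$.\qed

\section{Proof of Lemma \ref{lm:sos}}\label{app:sos}

Let $U$ be the four-dimensional space of real polynomials in $x$ of degree at most $2$
which vanish at the two real nodes. In affine coordinates $(s,t)$ where these nodes are
$(\pm1,0)$, it is spanned by $s^2-1$, $t$, $st$ and $t^2$. The products of two elements of
$U$ therefore span a space of dimension $9$.

\medskip\noindent{\sc Step 1: matching the Gram matrices of $N$ and $G$.}
The block of $\Gamma$ indexed by the monomials of weight $2$ is a Gram matrix of
$G_4+|y|^2$. So it equals $\Gamma_4\oplus\mathrm{Id}$, where $\Gamma_4$ is a positive
definite Gram matrix of $G_4$ with respect to $(x_1^2,x_1x_2,x_2^2)$.

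The Gram matrices of $G_4$ form an affine line. The positive semidefinite ones form a
segment, whose interior points are positive definite. Taking leading forms in
$N=|\ell_1\ell_2|^2=|\ell_1\bar\ell_2|^2$ gives two points of rank two on this segment. They
are distinct because $G_4$ is squarefree, so they are the endpoints. Hence $\Gamma_4$ is a
convex combination of them with positive weights.

The same combination of the two representations of $N$ gives $N=R_1^2+\dots+R_4^2$. The
$R_i$ are nonzero multiples of the real and imaginary parts of $\ell_1\ell_2$ and
$\ell_1\bar\ell_2$. They span all products of two affine functions, one vanishing at each
real node, so they form a basis of $U$. After an orthogonal transformation, $R_4$ has degree
one. The quadratic parts of $R_1,R_2,R_3$ are then $C\,(x_1^2,x_1x_2,x_2^2)^T$, with
$C^TC=\Gamma_4$.

Define a vector $(b_i)$ from $\mathbf m$ by replacing $x_1^2,x_1x_2,x_2^2$ with the entries
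of $C^{-1}(R_1,R_2,R_3)^T$ and appending $R_4$. Put $M=\Gamma\oplus(1)$, which is positive
definite.

\medskip\noindent{\sc Step 2: the limiting product.}
Let $T'_\eps$ multiply each monomial of weight $w$ by $\eps^{\max(0,2-w)}$, and put
\[
g*_\eps g'=T_\eps^{-1}\big((T'_\eps g)(T'_\eps g')\big).
\]
On monomials of weights $w\leq w'$ this is the usual product, unless $w<2<w'$. In that case
it is the usual product times a positive power of $\eps$. So $*_\eps$ has a limit $*_0$. For
a symmetric matrix $X$, put $\Phi_0(X)=\sum_{i,j}X_{ij}\,b_i*_0b_j$. By Step 1,
\[
\Phi_0(M)=(N+|y|^2)+(G-G_4-|y|^2)=h.
\]
Every monomial of degree at most $d$ and weight at least $5$ is a product of two entries of
$\mathbf m$, so it lies in the image of $\Phi_0$. In weight at most $4$, the image contains
the products of two elements of $U$, the spaces $y_jU$, and the monomials $y_iy_j$. Among
polynomials of degree at most $d$, its codimension is therefore at most
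$(15-9)+(6-4)(n-2)=2(n+1)$.

\medskip\noindent{\sc Step 3: perturbation.}
For a polynomial $g$, the polynomial $\eps^{-2}(T'_\eps g)\circ\delta_\eps$ tends to the part
of $g$ of weight at most $2$. For $g=b_i$, this part vanishes at $(P,0)$ for both real nodes
$P$. By adding small affine functions of $x$, we obtain real polynomials
$b_{i,\eps}\to b_i$ such that $T'_\eps b_{i,\eps}$ vanishes at the two real points
$\delta_\eps P_\eps$. Put
$\Phi_\eps(X)=\sum_{i,j}X_{ij}\,b_{i,\eps}*_\eps b_{j,\eps}$, so that $\Phi_\eps\to\Phi_0$.

Let $W_\eps$ be the space of polynomials $g$ of degree at most $d$ such that $T_\eps g$ has
singular zeros at these two points. It has codimension $2(n+1)$, since $d\geq3$. It contains
$h_\eps$ and the image of $\Phi_\eps$. By Step 2 and lower semicontinuity of the rank, for
small $\eps$ the map $\Phi_\eps$ has image $W_\eps$ and the same rank as $\Phi_0$. So its
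pseudo-inverse $\Phi_\eps^+$ stays bounded, and
\[
M_\eps=M+\Phi_\eps^+\big(h_\eps-\Phi_\eps(M)\big)
\]
satisfies $\Phi_\eps(M_\eps)=h_\eps$ and $M_\eps\to M$. Thus
$f_\eps=\sum_{i,j}(M_\eps)_{ij}(T'_\eps b_{i,\eps})(T'_\eps b_{j,\eps})$, and $M_\eps$ is
positive definite for small $\eps$.\qed

\end{document}
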